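# Binary Identification of Unstable ARX Systems with I.I.D. Inputs and Adjustable Thresholds: A Sharp Limit at √2

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how unstable an ARX system can be and still be identified from one threshold comparison per sample. The user chooses the thresholds but not the inputs, which are observed, i.i.d., centered, of finite positive variance, and independent of the noise. Let $M$ be the product of the moduli of the poles outside the unit circle. We give one recursive algorithm which identifies every irreducible system of known orders with $M\le\sqrt2$. Its error is almost surely $O(\sqrt{\log\log t/t})$, and it is asymptotically normal under a data-driven scaling. The noise is unknown and only has to satisfy an averaged logarithmic growth condition; it may be dependent, biased and without a mean. For unstable systems the algorithm propagates a measure, and no complexity bound is claimed. Conversely, if the noise is i.i.d. with a density and a logarithmic moment, then every method is inconsistent at Lebesgue almost every system with $M>\sqrt2$, even when the noise law is known.

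## 1. INTRODUCTION

A binary sensor reports only whether a signal lies below a threshold. Identification from such data is by now a developed subject (Wang et al. [2010]). When the threshold is *adjustable*, the noise distribution need not be known. Csáji and Weyer [2012] proved this for ARX systems with i.i.d. inputs. They estimated the leading impulse response coefficients by a sign-error recursion and recovered the parameters by a matrix inversion. Their strong consistency theorem requires a *stable* system and i.i.d. noise with zero mean, zero median, finite variance and a positive density at zero.

Later work sharpened the theory in several directions. You [2015] obtained asymptotic efficiency for FIR systems with an adaptive threshold. Zhang et al. [2022] weakened the excitation condition for observed regressors and known noise laws. Liu et al. [2025] proved the rate $O(\sqrt{\log\log t/t})$ and asymptotic normality for fixed thresholds, with Gaussian inputs and noise, and extended their method to output-error models. Guo et al. [2026] allowed dependent noise without moments, under a conditional median assumption, and obtained a cube-root rate for FIR systems with a fixed threshold. Liu et al. [2026] attained the unquantized Cramér–Rao bound for stable Gaussian ARX systems, using an encoder which runs least squares on the exact outputs.

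None of these results covers an explosive system seen only through threshold comparisons. For *known* dynamics, the data-rate theorem (Nair and Evans [2004], Tatikonda and Mitter [2004]) places the limit for one bit per sample at $M=2$, where $M$ is the product of the moduli of the explosive poles. Parametric uncertainty is known to raise the rate needed for stabilization (Okano and Ishii [2014]). We are not aware of a corresponding limit for identification.

Here we show that, for i.i.d. inputs and irreducible systems of known orders, the limit is $M=\sqrt2$.

Theorem 1 replaces stability by $M\le\sqrt2$. Repeated poles, complex poles and poles on the unit circle are allowed. The noise need only be independent of the inputs and satisfy a logarithmic growth condition. In this generality we obtain the rate $O(\sqrt{\log\log t/t})$ and a central limit theorem. Theorem 2 shows that, for i.i.d. noise with a density and a logarithmic moment, no method is consistent on a set of positive measure in the region $M>\sqrt2$.

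A first order system suggests the reason. Its output is close to $Z\lambda^t$ for some random $Z$. A comparison reveals the effect of the latest input only if the threshold is close to the output. To keep it there, both $Z$ and $\lambda$ must be known to accuracy about $|\lambda|^{-t}$. This takes $2t\log_2|\lambda|$ bits, while only $t$ bits are available.

The algorithm combines several known ideas. The FIR representation, the sign-error update and the post-processing come from Csáji and Weyer [2012]. The output is tracked by probabilistic bisection (Horstein [1963]), which we analyze with the potential argument of Littlestone and Warmuth [1994]. Describing the state blockwise is standard in data-rate theory, and charging for unknown parameters by volume is standard in universal coding (Rissanen [1984]). Estimating the slope of the mean field to set the step-size goes back to Venter [1967].

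### 1.1 Outline

Section 2 gives the model, the assumptions and the martingale tools. Section 3 constructs the algorithm and proves Theorem 1. Section 4 proves the converse, and Section 5 discusses what remains open.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and the induced matrix norm, $\preceq$ for the semidefinite order, and $\mathbb I(\cdot)$ for the indicator function. The upper and lower *densities* of a set of times are the upper and lower limits of the fraction of $\{1,\dots,t\}$ which it occupies. Constants, including those implicit in $O(\cdot)$ and $o(\cdot)$, may depend on the sample path.

## 2. PRELIMINARIES

### 2.1 Problem Setting

For $t\ge1$ and known $p,q\ge1$, let

$$X_t=\sum_{i=1}^p a_i^*X_{t-i}+V_t,\qquad V_t\triangleq\sum_{i=1}^q b_i^*U_{t-i}+N_t,\qquad Y_t\triangleq\mathbb I(X_t\le C_t).\tag{1}$$

The user sees the inputs $U_t$ and the bits $Y_t$. The threshold $C_t$ is chosen from past observations and independent randomization. The goal is to estimate $\theta^*=(a^*,b^*)\in\mathbb R^m$, where $m\triangleq p+q$.

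Let $A(z)=1-\sum_i a_iz^{-i}$ and $B(z)=\sum_i b_iz^{-i}$, where $z^{-1}$ is the backward shift. The *poles* $\lambda_1,\dots,\lambda_p$ are the roots of $z^pA(z)$, listed by decreasing modulus. Instability is measured by the *Mahler measure*

$$M(a)\triangleq\prod_{i=1}^p\rho_i,\qquad \rho_i\triangleq\max(1,|\lambda_i|).\tag{2}$$

We write $M=M(a^*)$. Let $\mathbf X_t=(X_t,\dots,X_{t-p+1})^T$, and let $F(a)$ be the companion matrix with first row $a^T$. Then $\mathbf X_t=F(a^*)\mathbf X_{t-1}+(V_t,0,\dots,0)^T$.

### 2.2 System Assumptions

Call a real sequence $(v_t)_t$ *tame* if

$$\lim_{K\to\infty}\ \limsup_{t\to\infty}\ \frac1t\sum_{s=1}^t\log\Big(1+\frac{|v_s|}{K}\Big)=0.\tag{3}$$

Bounded sequences are tame. Tameness is preserved by shifts, by domination and, since $\log(1+x)$ is subadditive, by finite linear combinations. It also follows directly from (3) that

$$\max_{s\le t}|v_s|\le e^{o(t)},\qquad \lim_{K\to\infty}\big(\text{upper density of }\{s:|v_s|>K\}\big)=0.\tag{4}$$

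*Assumption 1.* The sequence $(N_t)_t$ is almost surely tame.

*Assumption 2.* The inputs $(U_t)_{t\ge0}$ are i.i.d. with mean zero and unknown variance $\sigma^2\in(0,\infty)$. They are independent of the $\sigma$-algebra $\mathcal G_0$ generated by the whole noise sequence and the initial values $X_0,\dots,X_{1-p},U_{-1},\dots,U_{1-q}$.

*Assumption 3.* $A^*$ and $B^*$ are coprime as polynomials in $z^{-1}$, and $(a_p^*,b_q^*)\ne(0,0)$.

By the ergodic theorem, Assumption 1 holds for every stationary noise with $\mathbb E\log(1+|N_1|)<\infty$. It also holds whenever $\sum_{s\le t}|N_s|^r=O(t)$ almost surely for some $r>0$. Thus Assumptions 1–3 are implied by those of Csáji and Weyer [2012]. Under Assumptions 1 and 2, both $(U_t)_t$ and $(V_t)_t$ are almost surely tame.

### 2.3 Martingale Tools

We use two published results. The first is due to Robbins and Siegmund [1971]. Suppose that nonnegative adapted sequences satisfy $\mathbb E[v_{n+1}\mid\mathcal G_n]\le v_n-x_n+y_n$, with $\sum y_n<\infty$ almost surely. Then, almost surely, $v_n$ has a finite limit and $\sum x_n<\infty$.

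The second is the martingale central limit theorem with random norming (Hall and Heyde [1980], Section 3.2). Let $\Xi_n=\sum_{j\le n}d_j$ be a square integrable real martingale. Suppose that, almost surely, $n^{-1}\sum_{j\le n}\mathbb E[d_j^2\mid\mathcal G_{j-1}]\to v\in(0,\infty)$, where $v$ may be random, and that

$$n^{-1}\sum_{j\le n}\mathbb E\big[d_j^2\,\mathbb I(|d_j|>\epsilon\sqrt n)\mid\mathcal G_{j-1}\big]\to0\quad\text{for every }\epsilon>0.$$

Then $\Xi_n/\sqrt{nv}$ converges in distribution to $\mathcal N(0,1)$.

We also need a standard bound. The supermartingale in its proof is that of Bercu and Touati [2008].

*Lemma 1.* Let $\Xi_n=\sum_{j\le n}d_j$ be a square integrable martingale with $v_n\triangleq\sum_{j\le n}(d_j^2+\mathbb E[d_j^2\mid\mathcal G_{j-1}])=O(n)$ almost surely. Then $\Xi_n=O(\sqrt{n\log\log n})$ almost surely.

*Proof.* For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Hence $\exp(u\Xi_n-u^2v_n/2)$ is a supermartingale for every real $u$. Put $u_i=\sqrt{2^{-i}\log i}$ and apply the maximal inequality with $u=\pm u_i$. By the Borel–Cantelli lemma, for all large $i$ and all $n$,

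$$|\Xi_n|\le u_iv_n/2+2(\log i)/u_i.$$

Now choose $i$ with $2^{i-1}<n\le2^i$. $\square$

## 3. RECURSIVE ESTIMATION

The algorithm uses the sensor in two ways. *Tracking steps* bring the threshold close to the output. *Probes* measure the response to fresh inputs. The fraction of probes is adapted, because the user does not know how many bits tracking will need.

### 3.1 FIR Representation

Let $B^*(z)/A^*(z)=\sum_{i\ge1}c_i^*z^{-i}$ as a formal series, and let $c^*=(c_1^*,\dots,c_m^*)^T$. Iterating (1) gives, for $t\ge0$,

$$X_{t+m}=(U_{t+m-1},\dots,U_t)\,c^*+W_t,\tag{5}$$

where $W_t$ is determined by $\mathcal G_0$ and $U_0,\dots,U_{t-1}$. No stability is needed here, but $W_t$ may grow exponentially.

Put $a_j=0$ for $j>p$ and $b_i=0$ for $i>q$. The relations $c_i=b_i+\sum_{j<i}a_jc_{i-j}$, $1\le i\le m$, form a square linear system $G(c)\theta=c$. Let $f(c)=G(c)^{-1}c$ if $G(c)$ is invertible, and $f(c)=0$ otherwise.

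The matrix $G(c^*)$ is invertible. Indeed, let $(a',b')$ be in its kernel, and put $A'=\sum a'_iz^{-i}$ and $B'=\sum b'_iz^{-i}$. The series $B'+A'B^*/A^*$ vanishes through order $m$ in $z^{-1}$. So does the polynomial $B'A^*+A'B^*$, which has degree at most $m$ and is therefore zero. Coprimeness gives $A'=A^*Q$ and $B'=-B^*Q$ for a polynomial $Q$ without constant term. As $(a_p^*,b_q^*)\neq(0,0)$, comparing degrees gives $Q=0$.

Consequently $f$ is smooth near $c^*$, and $f(c^*)=\theta^*$.

### 3.2 Tracking Steps

The tracker maintains a finite measure on *hypotheses* $h=(L,K,a,(\eta_j)_{j\ge0})$. Under the initial probability measure $w_0$ the components are independent, with the following laws.

- The block length $L$ and the scale $K$ each take the value $l=1,2,\dots$ with probability $2^{-l}$.
- The vectors $\eta_j\in\mathbb R^p$ are i.i.d., with density proportional to $(1+\|x\|)^{-p-1}$.
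- The vector $a$ has law $\pi$, the equal-weight mixture of $\mathcal N(0,I_p)$ and the $2p$ laws $\pi_{k,\pm}$, $1\le k\le p$.

Under $\pi_{k,\pm}$ we set $A=A_1A_2$, where

$$A_1=1+\sum_{i=1}^{k-1}u_iz^{-i}\pm\sqrt2\,z^{-k},\qquad A_2=1+\sum_{i=1}^{p-k}v_iz^{-i},\tag{6}$$

and the $u_i,v_i$ are independent standard normal. These laws are needed only in the boundary case $M=\sqrt2$.

With $F=F(a)$ and $\Sigma_L(a)\triangleq(I+F^L(F^L)^T)^{1/2}$, a hypothesis generates the states

$$\chi_0=K\eta_0,\qquad \chi_{j+1}=F^L\chi_j+K\,\Sigma_L(a)\,\eta_{j+1}.\tag{7}$$

Its *forecast* $x_t(h)$ at time $t=jL+i$, $0\le i<L$, is the first coordinate of $F^i\chi_j$. Put $\beta(h)\triangleq1/(L+2)$.

Let $w$ be the current measure. A tracking step at time $t$ takes for $C_t$ the smallest median of $x_t(h)$ under the measure $(1-2\beta(h))\,w(dh)$. After $Y_t$ is observed, $w(dh)$ is multiplied by

$$\begin{cases}1-\beta(h)&\text{if }(1-2Y_t)(x_t(h)-C_t)>0,\\ \beta(h)&\text{otherwise.}\end{cases}\tag{8}$$

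At all other times $w$ is unchanged. By the choice of the median, the mass after a tracking step is at most $\int\beta\,dw+\frac12\int(1-2\beta)\,dw$. Thus *every tracking step reduces the total mass by at least one half*.

### 3.3 Probes and Step-sizes

The algorithm runs in rounds. Round $n$ ends at time $t_n$, with $t_0=0$. It maintains an estimate $\hat c_n$ of $c^*$, with $\hat c_0\in\mathbb R^m$ arbitrary, and a counter $S_n$, with $S_0=0$. Define

$$\bar S_n\triangleq\max\big(S_n,(n+1)^{3/4}\big),\qquad r_n\triangleq\min_{0\le j\le n}\frac{\bar S_j}{j+1},\qquad \nu_n\triangleq\sqrt{r_n},\tag{9}$$

$$\hat\sigma_n^2\triangleq\frac{1+\sum_{s=0}^{n-1}U_s^2}{n+1},\qquad \alpha_n\triangleq\frac1{\hat\sigma_n^2\,\bar S_n}.\tag{10}$$

For $g\in\{0,1\}^{m-1}$, let $O_n(g)$ be the threshold which would be used at time $t_n+m$ if the next $m$ steps were tracking steps and the first $m-1$ of them returned the bits $g$. This *offset* is known at time $t_n$.

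In round $n+1$ we independently draw $\delta_{n+1}\sim\mathrm{Bernoulli}(\nu_n)$, a uniform word $g_{n+1}\in\{0,1\}^{m-1}$, and a dither $D_{n+1}$ with density $e^{-|x|}/2$. Let $\varphi_n\triangleq(U_{t_n+m-1},\dots,U_{t_n})^T$.

If $\delta_{n+1}=0$, the round is a single tracking step. Then $t_{n+1}=t_n+1$, and we put $\varsigma_{n+1}=0$.

If $\delta_{n+1}=1$, the round is a probe and $t_{n+1}=t_n+m$. Its first $m-1$ thresholds are zero and their bits are ignored. At its last step,

$$C_{t_n+m}=O_n(g_{n+1})+\varphi_n^T\hat c_n+D_{n+1},\qquad \varsigma_{n+1}=1-2Y_{t_n+m}.\tag{11}$$

In both cases,

$$\hat c_{n+1}=\hat c_n+\alpha_n\varphi_n\varsigma_{n+1},\qquad S_{n+1}=S_n-\operatorname{sign}(D_{n+1})\,\varsigma_{n+1}.\tag{12}$$

The estimate is $\hat\theta_t\triangleq f(\hat c_n)$ for $t_n\le t<t_{n+1}$. We write $P_n=\sum_{j\le n}\delta_j$ for the number of probes.

The intermediate bits are guessed in order to make the offset independent of $\varphi_n$. Note that $(n+1)^{-1/4}\le r_n\le1$ and $\bar S_n\le n+1$.

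### 3.4 Accuracy of the Tracker

This subsection is deterministic. We assume $M\le\sqrt2$ and fix a path on which $(V_t)_t$ is tame. The first lemma bounds the cost of not knowing the poles.

*Lemma 2.* There are constants $K_0$ and $\Lambda\ge1$, with $\Lambda M<2$, such that the sets

$$\mathcal A_t\triangleq\Big\{a:\ \|a-a^*\|\le K_0t^{-1/2},\ \max_{0\le s\le t}|(a-a^*)^T\mathbf X_s|\le K_0\Big\}$$

satisfy $\pi(\mathcal A_t)\ge\Lambda^{-t}e^{-o(t)}$.

*Proof.* Let $\Gamma_t=tI+\sum_{s=0}^t\mathbf X_s\mathbf X_s^T$, and choose $T$ so that $T^{-1}F(a^*)T$ is in Jordan form. By (4), the coordinate of $T^{-1}\mathbf X_s$ belonging to $\lambda_i$ has modulus at most $\rho_i^te^{o(t)}$, uniformly in $s\le t$. Hence

$$\Gamma_t\preceq e^{o(t)}\,T\operatorname{diag}(\rho_i^{2t})\,\bar T^T.$$

So the $i$-th largest eigenvalue of $\Gamma_t$ is at most $\rho_i^{2t}e^{o(t)}$. By eigenvalue interlacing, its leading $j\times j$ block satisfies

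$$\det\Gamma_t^{(j)}\le(\rho_1\cdots\rho_j)^{2t}e^{o(t)}.\tag{13}$$

Suppose first that $M<\sqrt2$. For $K_0=1$, the set $\mathcal A_t$ contains the ellipsoid $(a-a^*)^T\Gamma_t(a-a^*)\le1$. Its volume is at least $M^{-t}e^{-o(t)}$, and the Gaussian density is bounded below on it, uniformly in $t$. We may take $\Lambda=M$.

Now let $M=\sqrt2$, and let $k\ge1$ be the number of poles outside the unit circle. Write $A^*=A_1^*A_2^*$ with $A_1^*=\prod_{i\le k}(1-\lambda_iz^{-1})$. This factorization has the form (6), with coefficients $u^*,v^*$ and one of the two signs. The sequence $\tilde X_s=A_1^*X_s$ solves $A_2^*\tilde X_s=V_s$. Since $A_2^*$ has no root outside the unit circle, $\max_{s\le t}|\tilde X_s|\le e^{o(t)}$.

For $A=A_1A_2$ as in (6), with the same sign, we have

$$(a^*-a)^T\mathbf X_{s-1}=(A_2-A_2^*)\tilde X_s+A_2(A_1-A_1^*)X_s.\tag{14}$$

Restrict the coefficients by

$$\|v-v^*\|\le\frac{t^{-1/2}}{1+\max_{s\le t}|\tilde X_s|},\qquad (u-u^*)^T\Gamma_t^{(k-1)}(u-u^*)\le1,$$

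omitting a condition if its vector is empty. Then $(A_1-A_1^*)X_s=\sum_{i<k}(u_i-u_i^*)X_{s-i}$ has modulus at most one for $1\le s\le t+1$. It is also bounded at the finitely many indices $s\le0$ which enter (14).

Thus (14) is bounded for $1\le s\le t+1$, uniformly in $t$, and $\|a-a^*\|=O(t^{-1/2})$. By (13), the restrictions have probability at least $(M/\rho_k)^{-t}e^{-o(t)}$. Take $\Lambda=M/\rho_k$, for which $\Lambda M=2/\rho_k<2$. $\square$

Following the state costs a second factor $M^t$.

*Lemma 3.* For every $\epsilon>0$ there are an integer $L\ge1/\epsilon$ and a tame sequence $(Q_s)_s$ with the following property. Let $\mathcal T_t$ be the set of hypotheses with block length $L$ and with $|x_s(h)-X_s|\le Q_s$ for $1\le s\le t$. Then $w_0(\mathcal T_t)\ge(\Lambda M)^{-t}e^{-3\epsilon t}$ for all large $t$.

*Proof.* Fix $L$ and $K$ for the moment. Let $a\in\mathcal A_t$, $F=F(a)$ and $\Sigma=\Sigma_L(a)$. For $1\le s\le t$ we have $\|\mathbf X_s-F\mathbf X_{s-1}\|\le|V_s|+K_0$. Hence there is a constant $K_L$, independent of $a$, $t$ and $K$, such that for $0\le i\le L$ and $jL+i\le t$,

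$$\|F^i\|\le K_L,\qquad \|\mathbf X_{jL+i}-F^i\mathbf X_{jL}\|\le R_{jL+i},\qquad R_s\triangleq K_L\sum_{l=0}^{L-1}(1+|V_{s-l}|).\tag{15}$$

Here $V_s=0$ for $s\le0$. The sequence $(R_s)_s$ is tame. If

$$\|\chi_j-\mathbf X_{jL}\|\le K\quad\text{for all }0\le j\le t/L,\tag{16}$$

then $h\in\mathcal T_t$ with $Q_s=K_LK+R_s$. We bound the probability of (16) given $L,K,a$.

The condition for $j=0$ has a positive probability which does not depend on $a$ or $t$. Suppose that it holds for some $j$ with $(j+1)L\le t$. By (7), it holds for $j+1$ exactly when $\eta_{j+1}$ lies in a certain translate of $\Sigma^{-1}\{x:\|x\|\le1\}$. We have $\|\Sigma^{-1}\|\le1$ and $\|\Sigma^{-1}F^L\|\le1$. Therefore every point of this translate has norm at most $2+R_{(j+1)L}/K$, and its probability is at least

$$\frac{\mu_0}{\det\Sigma_L(a)}\Big(1+\frac{R_{(j+1)L}}K\Big)^{-p-1},\tag{17}$$

where $\mu_0>0$ depends only on $p$.

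If $s_1,\dots,s_p$ are the singular values of $F(a^*)^L$, then

$$\det\Sigma_L(a^*)\le2^{p/2}\prod_i\max(1,s_i)=2^{p/2}\max_{0\le j\le p}\big\|(\wedge^jF(a^*))^L\big\|.$$

The exterior power $\wedge^jF(a^*)$ has spectral radius $|\lambda_1\cdots\lambda_j|\le M$. By Gelfand's formula we can choose $L\ge1/\epsilon$ with $\mu_0/\det\Sigma_L(a^*)>(Me^\epsilon)^{-L}$. By continuity, this inequality holds throughout $\mathcal A_t$ for large $t$.

Next, by tameness, choose $K$ so that $(p+1)\sum_{s\le t}\log(1+R_s/K)\le\epsilon t$ for large $t$. Multiplying the bounds (17) shows that (16) has probability at least a constant times $M^{-t}e^{-2\epsilon t}$. Integrating over $\mathcal A_t$ and using Lemma 2 completes the proof. $\square$

*Lemma 4.* Suppose that all but $o(t)$ of the times $1,\dots,t$ are tracking times. Then, for some $K_1$, the tracking times $s$ with $|X_s-C_s|\le K_1$ have positive lower density.

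*Proof.* Choose $\epsilon>0$ with $\Lambda Me^{4\epsilon}<2$, and apply Lemma 3. Put $\beta=1/(L+2)$, so that $1-\beta\ge e^{-\epsilon}$. Let $k_t$ count the tracking times $s\le t$ with $|X_s-C_s|\le Q_s$.

At every other tracking time $s\le t$, all forecasts from $\mathcal T_t$ lie strictly on the same side of $C_s$ as $X_s$. Their weights are then multiplied by $1-\beta$. Comparing the weight of $\mathcal T_t$ at time $t$ with the total mass gives

$$(\Lambda M)^{-t}e^{-4\epsilon t}\beta^{k_t}\le2^{-t+o(t)}.$$

Hence $\liminf k_t/t>0$. By (4), we can choose $K_1$ so that $\{s:Q_s>K_1\}$ has upper density smaller than this lower limit. $\square$

### 3.5 Consistency, Rate and Asymptotic Normality

*Theorem 1.* Let Assumptions 1–3 hold, and let $M(a^*)\le\sqrt2$. Then, for any $\hat c_0$,

$$\|\hat\theta_t-\theta^*\|=O\Big(\sqrt{\frac{\log\log t}{t}}\Big)\quad\text{almost surely.}\tag{18}$$

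Moreover, if $J$ is the Jacobian matrix of $f$ at $c^*$, then

$$\frac{\hat\sigma_nS_n}{\sqrt{P_n}}\,(\hat\theta_{t_n}-\theta^*)\ \xrightarrow{d}\ \mathcal N(0,JJ^T),\tag{19}$$

and the scaling factor in (19) is almost surely of exact order $\sqrt{t_n}$.

*Proof.* Put $e_n=\hat c_n-c^*$. After computing the conditional means of the updates, we prove five claims: (i) $\|e_n\|$ converges; (ii) $r_n$ has a positive limit; (iii) $e_n\to0$; (iv) the rate (18); (v) the limit law (19). Pathwise statements are understood almost surely.

Let $\mathcal G_{n+1}$ be generated by $\mathcal G_n$, the three draws of round $n+1$, and the inputs $U_s$ with $t_n\le s<t_{n+1}$. The length of a round is fixed before its inputs are revealed. By induction, $(U_{t_n+s})_{s\ge0}$ is therefore i.i.d. and independent of $\mathcal G_n$.

The variables $e_n,S_n,\alpha_n,\nu_n$ and the offset errors $E_n(g)\triangleq W_{t_n}-O_n(g)$ are $\mathcal G_n$-measurable. Write $\mathbb E_n$ for conditional expectation given $\mathcal G_n$. Write $\mathbb E_\varphi$ for integration over a vector $\varphi$ of $m$ i.i.d. inputs, with everything else fixed.

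Abbreviate $E=E_n(g_{n+1})$ and $y=E-\varphi_n^Te_n$. By (5) and (11), $\varsigma_{n+1}=\delta_{n+1}\operatorname{sign}(y-D_{n+1})$. For fixed $y$, integration over the dither gives

$$\mathbb E\operatorname{sign}(y-D)=\Phi(y)\triangleq\int_0^ye^{-|x|}dx,\qquad -\mathbb E[\operatorname{sign}(D)\operatorname{sign}(y-D)]=e^{-|y|}.$$

Put $\zeta_{n+1}=\varphi_n\varsigma_{n+1}$ and $\Delta S_{n+1}=S_{n+1}-S_n$. Since $\mathbb E_n[\varphi_n\Phi(E)]=0$, we obtain

$$\mathbb E_n\zeta_{n+1}=-H_ne_n,\qquad H_n\triangleq\nu_n\,\mathbb E_n\Big[\varphi_n\varphi_n^T\int_0^1e^{-|E-u\varphi_n^Te_n|}\,du\Big].\tag{20}$$

Also,

$$\gamma_n\triangleq\mathbb E_n\Delta S_{n+1}=\nu_n\mathbb E_ne^{-|E-\varphi_n^Te_n|},\qquad \mathbb E_n[\zeta_{n+1}\zeta_{n+1}^T]=\nu_n\sigma^2I.\tag{21}$$

Let $\kappa_n\triangleq\nu_n2^{1-m}\sum_ge^{-|E_n(g)|}\le1$. The triangle inequality and Chebyshev's inequality give, for every $x>0$,

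$$H_n\succeq\kappa_n\mathbb E_\varphi\big[\varphi\varphi^Te^{-\|e_n\|\|\varphi\|}\big],\qquad \kappa_n\mathbb E_\varphi e^{-\|e_n\|\|\varphi\|}\le\gamma_n\le e^x\kappa_n+\frac{\sigma^2\|e_n\|^2}{x^2}.\tag{22}$$

As $e^{-|\cdot|}$ is 1-Lipschitz with values in $[0,1]$, we also have

$$|\gamma_n-\kappa_n|+\|H_n-\sigma^2\kappa_nI\|\le\mathbb E_\varphi\big[(1+\|\varphi\|^2)\min(1,\|e_n\|\|\varphi\|)\big].\tag{23}$$

Finally, Lemma 1 gives

$$S_n=\sum_{j<n}\gamma_j+O(\sqrt{n\log\log n}),\qquad P_n=\sum_{j<n}\nu_j+o(n).\tag{24}$$

Part (i): By (20) and (21),

$$\mathbb E_n\|e_{n+1}\|^2\le\|e_n\|^2-2\alpha_ne_n^TH_ne_n+m\sigma^2\alpha_n^2.$$

Since $\hat\sigma_n\to\sigma$, we have $\alpha_n=O(n^{-3/4})$. By the Robbins–Siegmund theorem, $\|e_n\|$ has a finite limit and $\sum\alpha_ne_n^TH_ne_n<\infty$. Let $\bar e=\sup_n\|e_n\|$. The matrix $\mathbb E_\varphi[\varphi\varphi^Te^{-\bar e\|\varphi\|}]$ is positive definite, so (22) yields

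$$\sum_n\alpha_n\kappa_n\|e_n\|^2<\infty.\tag{25}$$

Part (ii): Consider a path on which $r_n\to0$. By (24), $P_n=o(n)$. At most $mP_t$ of the first $t$ times belong to probes, so Lemma 4 applies.

From the times $s$ which it supplies, discard those for which $s-m+1,\dots,s$ are not all tracking times. These have density zero. Discard also those with $|(U_{s-1},\dots,U_{s-m})c^*|>K_2$. By (4), the remaining times have positive lower density if $K_2$ is large.

Each remaining time is of the form $s=t_j+m$, with $j<s$. Moreover, $C_s=O_j(g)$, where $g$ consists of the $m-1$ bits actually observed before $s$. By (5), $|E_j(g)|\le K_1+K_2$. Distinct times give distinct indices $j$, and $\nu_j$ is nonincreasing. Using the lower bound for $\gamma_j$ in (22), we find $\mu_1>0$ such that

$$\sum_{j<n}\gamma_j\ge\mu_1n\sqrt{r_{n-1}}\quad\text{for all large }n.$$

The right side is at least $\mu_1n^{7/8}$, which dominates the error term in (24). Thus, for all large $n$,

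$$\frac{S_n}{n+1}\ge\frac{\mu_1}2\sqrt{r_{n-1}}\ge r_{n-1}.$$

By (9), the positive sequence $r_n$ is eventually constant, which contradicts $r_n\to0$.

Hence $r\triangleq\lim r_n>0$. Since $\bar S_n\ge r(n+1)$, it follows that

$$r(n+1)\le S_n=\bar S_n\le n\quad\text{for large }n,\qquad P_n/n\to\sqrt r.\tag{26}$$

Together with $n\le t_n\le mn$, this proves the statement about the scaling factor.

Part (iii): In (22) choose $x$ with $\sigma^2\bar e^2/x^2\le r/2$. Then (24) and (26) imply $\liminf n^{-1}\sum_{j<n}\kappa_j>0$. By Kronecker's lemma, $\sum\kappa_n/(n+1)=\infty$, and therefore $\sum\alpha_n\kappa_n=\infty$. By (25), the limit of $\|e_n\|$ is zero.

Part (iv): Put $\zeta'_{n+1}=\Delta S_{n+1}e_n+\hat\sigma_n^{-2}\zeta_{n+1}$. For large $n$ we have $S_n\alpha_n=\hat\sigma_n^{-2}$, so

$$S_{n+1}e_{n+1}=S_ne_n+\zeta'_{n+1}+\alpha_n\Delta S_{n+1}\zeta_{n+1}.\tag{27}$$

By dominated convergence, the right side of (23) tends to zero. Consequently,

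$$\|\mathbb E_n\zeta'_{n+1}\|=\|(\gamma_nI-\hat\sigma_n^{-2}H_n)e_n\|=o(\|e_n\|).$$

Let $\Xi_n=\sum_{j<n}(\zeta'_{j+1}-\mathbb E_j\zeta'_{j+1})$. This martingale is square integrable, because $\alpha_j\le\hat\sigma_j^{-2}\le j+1$. By (20) and (21), the conditional covariances of its increments converge to $\sqrt r\,\sigma^{-2}I$.

Different probes use disjoint inputs, so $\sum_{j\le n}\|\zeta_j\|^2\le\sum_{s<mn}U_s^2=O(n)$. Lemma 1, applied to each coordinate, gives $\|\Xi_n\|=O(\sqrt{n\log\log n})$. The same estimate and summation by parts show that the last terms of (27) sum to $O(\log n)$.

With $T_n\triangleq1+\sum_{j<n}\|e_j\|$, summing (27) therefore gives

$$\|S_ne_n-\Xi_n\|=o(T_n)+O(\log n).\tag{28}$$

By (26), there is $K_3$ such that, for large $n$,

$$T_{n+1}\le\Big(1+\frac1{4n}\Big)T_n+K_3\,\frac{\|\Xi_n\|+\log n}{n}.$$

Iterating this inequality, we get

$$T_n=O\Big(n^{1/4}\Big[1+\sum_{j=1}^nj^{-5/4}\|\Xi_j\|\Big]\Big).\tag{29}$$

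Hence $T_n=O(\sqrt{n\log\log n})$. Now (26) and (28) give $\|e_n\|=O(\sqrt{\log\log n/n})$. Since $f$ is smooth near $c^*$ and $n\le t_n\le mn$, this proves (18).

Part (v): Stop $\Xi$ just before the first increment whose conditional second moment exceeds a constant $x$. The stopped martingale has expected norm at most $\sqrt{xj}$ at index $j$. The conditional second moments converge, so the probability of ever stopping tends to zero as $x\to\infty$. It follows from (29) that $T_n/\sqrt n$ is bounded in probability. By (28), $(S_ne_n-\Xi_n)/\sqrt n\to0$ in probability.

The norm of $\Xi_{n+1}-\Xi_n$ is at most $1+\|\varphi_n\|$ times a $\mathcal G_n$-measurable factor which is almost surely bounded in $n$. Since $\mathbb E\|\varphi\|^2<\infty$, the conditional Lindeberg condition of Section 2.3 holds. Applying the central limit theorem to each linear functional of $\Xi_n$ gives

$$\sigma\,\Xi_n\big/\sqrt{n\sqrt r}\ \xrightarrow{d}\ \mathcal N(0,I).$$

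By (26), $\hat\sigma_nS_nP_n^{-1/2}e_n$ has the same limit. A first order expansion of $f$ gives (19). $\square$

*Remark 1.* If the system is known to be stable, the measure $w$ can be dropped: use threshold zero at tracking steps and take $O_n\equiv0$. Theorem 1 remains true for this finite-dimensional recursion, since the tracker enters the proof only through the conclusion of Lemma 4.

To verify that conclusion, take $\varrho\in(0,1)$ and $K_4$ with $|X_t|\le K_4(1+\sum_{s\le t}\varrho^{2(t-s)}|V_s|)$. Then $|X_t|\le K_4(1+K/(1-\varrho))$ unless $|V_s|>K\varrho^{s-t}$ for some $s\le t$. The number of such times $t$ caused by a given $s$ is at most a constant, depending only on $\varrho$, times $\log(1+|V_s|/K)$. By (3), these times have upper density below one for large $K$.

## 4. THE LIMIT OF IDENTIFIABILITY

For the converse we give the user more information. Let $\omega$ contain the entire input sequence, the initial values and any auxiliary randomization. We take $\omega$ to be independent of $(N_t)_{t\ge1}$, with a law which does not depend on $\theta^*$. A *method* is any sequence of Borel maps

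$$C_t(\omega,Y_1,\dots,Y_{t-1}),\qquad \hat\theta_t(\omega,Y_1,\dots,Y_t)=(\hat a_t,\hat b_t).$$

These maps may depend on the noise law.

*Theorem 2.* Let Assumption 2 hold. Let the noise be i.i.d., with a fixed density and with $\mathbb E\log(1+|N_1|)<\infty$. Fix a method and an index $i\in\{1,\dots,q\}$. Then, for Lebesgue almost every $\theta^*$ with $M(a^*)>\sqrt2$,

$$\mathbb P\big(\hat b_{t,i}\to b_i^*\big)=0,$$

and $\hat b_{t,i}$ does not converge to $b_i^*$ in probability either.

We will show that the bits eventually depend on the explosive modes alone. This requires excluding even very rare times at which the threshold comes close to the output.

### 4.1 Separation of Thresholds and Outputs

Let $\mathbb V\subset\mathbb C^k$ consist of the vectors with prescribed entries real and the other entries in prescribed conjugate pairs. Its *real coordinates* are the real entries, together with the real and imaginary parts of one entry from each pair. Put

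$$\mathcal D=\Big\{\lambda\in\mathbb V:\ \min_i|\lambda_i|>1,\ \prod_i|\lambda_i|>\sqrt2\Big\}.$$

For $\xi=(\lambda,Z)\in\mathcal D\times\mathbb V$, define the real numbers $\psi_t(\xi)=\sum_iZ_i\lambda_i^t$.

Fix a deterministic threshold rule. For $y\in\{0,1\}^{\mathbb N}$, denote its thresholds by $C_t(y)$; these depend only on $y_1,\dots,y_{t-1}$. Call $y$ *admissible* for $\xi$ if $y_t=\mathbb I(\psi_t(\xi)+R_t\le C_t(y))$ for all $t$, for some real sequence with $|R_t|\le e^{o(t)}$.

*Lemma 5.* For almost every $\xi\in\mathcal D\times\mathbb V$, every admissible $y$ satisfies $y_t=\mathbb I(\psi_t(\xi)\le C_t(y))$ for all large $t$.

*Proof.* It suffices to work in a compact set $\mathcal K\subset\mathcal D\times\mathbb V$. Choose $\tau>0$ so that, on $\mathcal K$,

$$|\lambda_i|\ge e^\tau,\qquad \prod_i|\lambda_i|^2\ge2e^{(2k+1)\tau}.\tag{30}$$

Call a time $s$ *close* for $(\xi,y)$ if $|\psi_s(\xi)-C_s(y)|\le e^{\tau s}$. We prove that, for almost every $\xi$: (i) the close times have density zero for every $y$; and (ii) $|\psi_t(\xi)-C_t(y)|>e^{\tau t/2}$ for all large $t$, for every admissible $y$. The lemma follows from (ii).

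Part (i): Fix integers $0=j_1<\dots<j_{2k}=j$. Let $\Delta(\lambda)$ be the determinant of the $2k\times2k$ matrix whose $l$-th row has the entries $\lambda_i^{j_l}$ and $j_l\lambda_i^{j_l-1}$, $1\le i\le k$.

This polynomial is nonzero at distinct positive $\lambda_i$. Indeed, by Rolle's theorem, a nontrivial real combination of the $2k$ functions $\lambda_i^x$ and $x\lambda_i^x$ has at most $2k-1$ real zeros. Since $\mathbb V$ is the image of $\mathbb R^k$ under an invertible complex linear map, $\Delta\neq0$ almost everywhere on $\mathbb V$.

Consider the map $\Psi_t(\xi)=(\psi_{t+j_l}(\xi))_{l=1}^{2k}$. The columns of its complex Jacobian matrix are

$$(\lambda_i^{t+j_l})_l\qquad\text{and}\qquad\big(Z_i(t+j_l)\lambda_i^{t+j_l-1}\big)_l.$$

Subtract $tZ_i/\lambda_i$ times the first column from the second. The determinant then has modulus

$$\prod_i|\lambda_i|^{2t}\cdot|\Delta(\lambda)|\prod_i|Z_i|.\tag{31}$$

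Passing to real coordinates multiplies this by a constant which is at least one.

In real coordinates, $\Psi_t$ is a polynomial map of degree at most $t+j+1$. By Bézout's theorem, each point has at most $(t+j+1)^{2k}$ preimages with nonzero Jacobian.

Suppose that $t+j_1,\dots,t+j_{2k}$ are all close for some $y$. Then $\Psi_t(\xi)$ lies in one of at most $2^{t+j}$ fixed cubes of side $2e^{\tau(t+j)}$. Fix $\epsilon>0$ and restrict to the part of $\mathcal K$ where $|\Delta(\lambda)|\prod_i|Z_i|\ge\epsilon$. By (30), (31) and the area formula, the set of such $\xi$ has volume at most

$$\frac{2^{t+j}\,(t+j+1)^{2k}\,(2e^{\tau(t+j)})^{2k}}{\epsilon\,2^te^{(2k+1)\tau t}}=O(t^{2k}e^{-\tau t}).$$

These bounds are summable. Apply the Borel–Cantelli lemma for $\epsilon=1,\frac12,\frac13,\dots$ and for all patterns $(j_l)_l$. For almost every $\xi$, every $y$ and every $n$, only finitely many intervals of $n$ consecutive times then contain $2k$ close times. The upper density of close times is thus at most $2k/n$ for every $n$, so it is zero.

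Part (ii): Call $s$ *irregular* for $(\xi,y)$ if it is close or if $y_s\ne\mathbb I(\psi_s(\xi)\le C_s(y))$. For admissible $y$, all but finitely many irregular times are close. By Part (i), they have density zero for almost every $\xi$.

Choose $\epsilon>0$ so that, for every $t$, the set $\{1,\dots,t\}$ has at most $e^{\tau t/4}$ subsets of size at most $\epsilon t$. Let $\mathcal B_t$ consist of those $\xi\in\mathcal K$ for which some $y$ has at most $\epsilon t$ irregular times before $t$ and satisfies

$$|\psi_t(\xi)-C_t(y)|\le e^{\tau t/2}.\tag{32}$$

By the Borel–Cantelli lemma, it is enough to show that the volumes of $\mathcal B_t$ are summable.

Fix $\lambda$ and put $\rho=\max_i|\lambda_i|$. Partition the space of $Z$ into coordinate cubes of side $\ell=e^{\tau t}\rho^{-t}/k\le1$. If $Z$ lies in the cube with center $Z^\circ$, then by (30),

$$|\psi_s(\lambda,Z)-\psi_s(\lambda,Z^\circ)|\le k\ell\rho^s\le e^{\tau s}\qquad(s\le t).$$

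At each time $s<t$ which is not irregular, it follows that

$$y_s=\mathbb I\big(\psi_s(\lambda,Z^\circ)\le C_s(y)\big).$$

The word $y_1,\dots,y_{t-1}$ is determined recursively by $(\lambda,Z^\circ)$ and the set of times at which this equality fails. Hence, within one cube, at most $e^{\tau t/4}$ values of $C_t(y)$ occur in the definition of $\mathcal B_t$.

The function $\psi_t(\lambda,\cdot)$ is linear, and one real coordinate has a coefficient of modulus at least $\rho^t$. For each value of $C_t(y)$, condition (32) therefore holds on at most a fraction

$$\frac{2e^{\tau t/2}}{\rho^t\ell}=2ke^{-\tau t/2}$$

of the cube. The cubes meeting the section of $\mathcal K$ have total volume bounded uniformly in $\lambda$ and $t$. Integrating over $\lambda$ gives $\operatorname{vol}(\mathcal B_t)=O(e^{-\tau t/4})$. $\square$

### 4.2 Proof of Theorem 2

For almost every $a$, the poles are simple, nonzero and off the unit circle. The set of such $a$ with $M(a)>\sqrt2$ is covered by countably many open sets on which the poles, in real coordinates, form smooth coordinates. Fix one such open set $\mathcal O$. On it, the explosive poles $\lambda=(\lambda_1,\dots,\lambda_k)$ can be labelled so as to lie in a fixed $\mathcal D$.

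Draw $\theta^*$ from an arbitrary probability density on $\mathcal O\times\mathbb R^q$, independently of $\omega$ and the noise. We claim that, under the joint law, for every deterministic sequence of times $s_n\to\infty$,

$$\mathbb P\big(\hat b_{s_n,i}\to b_i^*\big)=0.\tag{33}$$

Write $1/A^*(z)=\sum_{j=1}^pd_j/(1-\lambda_jz^{-1})$, where all $d_j\neq0$. Then

$$X_t=\sum_{j=1}^p\lambda_j^t\Big(x_j+d_j\sum_{s=1}^t\lambda_j^{-s}V_s\Big),$$

where the $x_j$ depend only on $a^*$ and the initial values. For $j\le k$ define

$$Z_j=x_j+d_j\sum_{s=1}^\infty\lambda_j^{-s}V_s,$$

and put $\xi=(\lambda,Z)$. By (4), these series converge and $|X_t-\psi_t(\xi)|\le e^{o(t)}$ almost surely. Thus, given $\omega$, the observed bit sequence is admissible for $\xi$.

Fix $\omega$, $\theta^*$ and $(N_s)_{s>k}$. The map $(N_1,\dots,N_k)\mapsto Z\in\mathbb V$ is affine, with the invertible Vandermonde-type matrix $(d_j\lambda_j^{-s})_{j,s\le k}$. So $Z$ has a conditional density. It follows that, given $\omega$, the pair $(\xi,b_i^*)$ has a joint density.

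Now fix $\omega$. For each finite binary word $u$, let $y^u(\xi)$ be the sequence which starts with $u$ and continues according to $y_t=\mathbb I(\psi_t(\xi)\le C_t(y))$. By Lemma 5, the observed sequence almost surely equals $y^u(\xi)$ for some $u$. On the event in (33), we then have

$$b_i^*=\limsup_{n\to\infty}\ \hat b_{s_n,i}\big(\omega,y^u(\xi)\big)\quad\text{for some }u.$$

This places $(\xi,b_i^*)$ in a countable union of graphs of Borel functions, which is a Lebesgue null set. Integrating over $\omega$ proves (33).

Take $s_n=n$ and an everywhere positive density. By Fubini's theorem, (33) gives the first assertion on $\mathcal O\times\mathbb R^q$.

For the second, suppose that convergence in probability holds on a subset of $\mathcal O\times\mathbb R^q$ of positive measure. Draw $\theta^*$ from a density on that subset. By dominated convergence, $\hat b_{t,i}\to b_i^*$ in probability under the joint law. Some deterministic subsequence then converges almost surely, contradicting (33). $\square$

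*Corollary 1.* In the setting of Theorem 2, let $\bar M\ge1$. A method which is strongly consistent for all systems satisfying Assumption 3 and $M(a^*)\le\bar M$ exists if and only if $\bar M\le\sqrt2$.

*Proof.* Sufficiency is Theorem 1. If $\bar M>\sqrt2$, then $\{\theta:\sqrt2<M(a)<\bar M\}$ is nonempty and open. Assumption 3 fails only on a null set, so Theorem 2 gives necessity. $\square$

*Remark 2.* The words "almost every" cannot be removed from Theorem 2. The condition $M\le\sqrt2$ is used in Theorem 1 only through Lemma 2. If $\pi$ has an atom at $a^*$ and $M(a^*)<2$, that lemma holds with $\Lambda=1$. Adding atoms at all rational vectors therefore gives one method which also works at every rational $a^*$ with $M(a^*)<2$, under Assumptions 1–3. This is the classical data-rate constant, so the loss from $2$ to $\sqrt2$ is due to the unknown poles.

## 5. CONCLUDING REMARKS

For irreducible ARX systems of known orders with i.i.d. inputs, an adjustable binary sensor permits identification up to and including Mahler measure $\sqrt2$. One algorithm covers this whole range, with an iterated-logarithm rate and a normal limit law, for any tame noise independent of the inputs. Above $\sqrt2$, every method fails at almost every system, already for known Gaussian noise.

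The results concern what the measurements make possible. The tracker propagates a measure, we have not bounded the cost of computing its medians, and no numerical experiments are reported. We also do not claim that the asymptotic variance is optimal.

Three questions remain: (i) whether a polynomial-time tracker reaches the same limit; (ii) what the smallest attainable asymptotic variance is as $M$ approaches $\sqrt2$; and (iii) how the limit changes when the inputs may be generated by feedback.
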